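# Multiple Kernel Learning over Anisotropic Gaussian Kernels: Minimax Rates for Sparse Interactions without Incoherence of the Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast learning rates for multiple kernel learning (MKL) are usually proved under incoherence of the candidate kernels, which fails when Gaussian kernels share a variable. We analyze $\ell_1$-MKL over anisotropic Gaussian kernels with all dyadic widths on all subsets of $D$ periodic variables. With an explicit scaling of the kernels, this convex estimator adapts to the interaction structure of the truth and to the size and anisotropic smoothness of every component, however smooth. Its rate is minimax optimal for additive truths. For interactions it is optimal up to a logarithmic factor in the variable-selection term alone. We also prove that the scaling matters: under the customary unit-trace scaling, a truth with $d$ pairwise interactions can force an empirical error of order $d^{3/2}/n$, whatever the regularization parameter.

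## 1 Introduction

MKL replaces a search over kernels by one convex program (Lanckriet et al., 2004; Bach et al., 2004). Its theory in the sparse setting was developed by Koltchinskii and Yuan (2008, 2010), Meier et al. (2009) and Raskutti et al. (2012). For $d$ active kernels out of $M$, Suzuki, Tomioka and Sugiyama (2011) showed that elastic-net MKL attains

$$d^{\frac{1+q}{1+q+s}}\,n^{-\frac{1+q}{1+q+s}}\,R_2^{\frac{2s}{1+q+s}}+\frac{d\log M}{n}.\tag{1}$$

Here $s$ measures the complexity of the reproducing kernel Hilbert spaces (RKHSs), $q\in[0,1]$ the smoothness of the truth, and $R_2$ its $\ell_2$-mixed norm. They asked whether $\ell_1$ regularization can also profit from smoothness and reach this rate.

These analyses require the RKHSs to be incoherent, or to satisfy a related condition such as restricted eigenvalues (Suzuki and Sugiyama, 2013). They therefore describe selection among distinct sources of information, each with a kernel supplied in advance. The dictionaries used to *learn* a kernel are different. They contain Gaussian kernels of many widths on overlapping sets of variables (Argyriou et al., 2006; Rakotomamonjy et al., 2008), and their incoherence constants are zero. Global complexity bounds still apply (Srebro and Ben-David, 2006; Ying and Zhou, 2007), but they do not go below $n^{-1/2}$.

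We prove optimal rates for such a dictionary. Let the truth be a sum of $d$ interactions on unknown sets $u\in I_0$ of variables. Let each have its own unknown Sobolev radius $R_u$ and complexity exponent $s_u$. For $D\ge\log n$, the rate of $\ell_1$-MKL is

$$\sum_{u\in I_0}R_u^{\frac{2s_u}{1+s_u}}\,n^{-\frac1{1+s_u}}+\Lambda\,\frac{d\log D}{n},$$

where $\Lambda=1$ for additive truths and $\Lambda$ is a power of $\log n$ otherwise. The contributions are the following.

- We prove an oracle inequality with no incoherence between kernels (Theorem 1). The dictionary may contain interactions of every order.
- A single choice of regularization gives every component its own minimax rate, at any finite anisotropic or mixed smoothness (Corollary 2 and Theorem 3). For periodic Sobolev components this implies (1) for every $q>-1$.
- With independent inputs, the estimator selects no false interaction (Theorem 4). Without our scaling it fits false interactions and loses a polynomial factor (Theorem 5).

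## 2 Preliminaries

### 2.1 Formulation

We observe i.i.d. samples $(x_i,y_i)_{i=1}^n$, $n\ge3$. The inputs $x=(x^{(1)},\dots,x^{(D)})$ lie in $(\mathbb R/2\pi\mathbb Z)^D$ and have law $\Pi$. We write $\|\cdot\|_n$, $\|\cdot\|_\Pi$ and $\|\cdot\|_2$ for the $L_2$ norms under the empirical measure, $\Pi$ and the uniform probability measure. The Fourier coefficients of $g$ are $\tilde g(\omega)$, $\omega\in\mathbb Z^D$.

Choose $J$ with $2n\le2^J<4n$, and any $\bar r\le D$. With $|a|_0=|\operatorname{supp}a|$, the dictionary is indexed by the inverse widths

$$\mathcal A=\{a\in\{0,1,2,4,\dots,2^J\}^D:\ 1\le|a|_0\le\bar r\}.$$

Put $|\omega/a|^2=\sum_{j\in\operatorname{supp}a}\omega_j^2/a_j^2$ and

$$k_a(x,x')=\sum_\omega\mu_a(\omega)e^{\mathrm i\omega\cdot(x-x')},\qquad \mu_a(\omega)=\frac{e^{-|\omega/a|^2}}{N_a}\,1\{\operatorname{supp}\omega\subset\operatorname{supp}a\},$$

where $N_a=\prod_{j\in\operatorname{supp}a}Z(a_j)$ and $Z(t)=\sum_{m\in\mathbb Z}e^{-m^2/t^2}$.

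By Poisson summation, $k_a$ is the periodized Gaussian kernel $\exp(-\frac14\sum_ja_j^2(x^{(j)}-x'^{(j)})^2)$, normalized so that $k_a(x,x)=1$. Thus $0\le k_a\le1$, and $k_a(x,\cdot)$ has uniform mean $1/N_a$. The same formula gives $\sqrt\pi\,t\le Z(t)\le1.78\,t$ for $t\ge1$. The RKHS of $k_a$ is $\mathcal H_a$, with norm $\|\cdot\|_a$.

The estimator is $\hat f=\hat b+\sum_a\hat f_a$, for any minimizer of

$$\Big\|y-b-\sum_{a\in\mathcal A}f_a\Big\|_n^2+2\sum_{a\in\mathcal A}\lambda_a\|f_a\|_a,\qquad \lambda_a^2=\frac{\sigma^2}{n}\,W^{|a|_0^2}\Big(1+\frac L{N_a}\Big).\tag{2}$$

Here $\sigma$ is the noise level, $W$ is a constant, and $L\ge\log(D(J+1))$.

This is ordinary $\ell_1$-MKL with the rescaled kernels $k_a/\lambda_a^2$. It has neither an empirical-norm penalty nor an $\ell_2$ term. For fixed $\bar r$ it is a second-order cone program of polynomial size. Our statistical results also cover $\bar r=D$, where the size is exponential.

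### 2.2 Notations and Assumptions

**Assumption 1 (Basic Assumptions).** We have $y_i=f^*(x_i)+\epsilon_i$ with $\mathrm E[e^{t\epsilon_i}\mid x_i]\le e^{\sigma^2t^2/2}$ for all $t$. Any $k\le\bar r$ coordinates have a joint density at most $B^k$ with respect to the uniform measure.

**Assumption 2 (Interaction Assumption).** We have $f^*=b^*+\sum_{u\in I_0}f^*_u$, where $I_0$ consists of $d\ge1$ nonempty sets of variables and $r:=\max_{u\in I_0}|u|\le\bar r$. Each $f_u^*$ is square integrable and contains only frequencies with $\operatorname{supp}\omega=u$.

This is the ANOVA decomposition of $f^*$, and the sets may overlap. Let $U$ be the family of all subsets of members of $I_0$, and let $v$ be their union. Let $\mathcal G$ be the space of sums of square-integrable functions of $x^{(u)}$, $u\in U$.

Let $Q=\bigotimes_{j\in v}\Pi_j\otimes\Pi_{v^c}$ be formed from the marginals of $\Pi$. For $w\subset v$, let $\mathcal E_w$ integrate out the variables outside $w$ under $Q$. The Hoeffding projection onto $\mathcal G$ is

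$$\mathcal E=\sum_{u\in U}\sum_{w\subset u}(-1)^{|u\setminus w|}\mathcal E_w.$$

It is orthogonal in $L_2(Q)$. Write $|g|_0^2=\sum_{\omega\ne0}|\tilde g(\omega)|^2$ for the variance under the uniform measure, and $\mathcal H=\mathbb R+\sum_a\mathcal H_a$.

**Assumption 3 (Design Assumption).** For some $0<\kappa\le1$,

$$\kappa|\mathcal Eg|_0^2\le\operatorname{Var}_\Pi(g)\quad(g\in\mathcal H),\qquad\kappa\operatorname{Var}_\Pi(g)\le|g|_0^2\quad(g\in\mathcal G).$$

This restricts dependence between *variables*, and places no restriction on how the kernels overlap. For example, suppose $\kappa'\le d\Pi/dQ\le1/\kappa'$.

- If the active marginals are uniform, the assumption holds with $\kappa=\kappa'$ for every $I_0$.
- If their densities are at least $1/B$ and each variable occurs in boundedly many interactions, it holds with $\kappa$ a constant multiple of $\kappa'$. Indeed, each ANOVA term is then independent of all but boundedly many others under both product measures. Hence $\operatorname{Var}_Q$ and $|\cdot|_0^2$ are equivalent on $\mathcal G$.

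In fixed dimension this covers every density bounded above and below. In contrast, incoherence of the kernels fails even for uniform inputs, because $\cos x^{(j)}$ belongs to every $\mathcal H_a$ with $a_j>0$.

Call a nonempty $S\subset\mathbb Z^D$ a *lower set* if $\omega\in S$ and $|\omega'_j|\le|\omega_j|$ for all $j$ imply $\omega'\in S$. Let $P_S$ be Fourier truncation to $S$, and let $S/t=\{\omega\in\mathbb Z^D:t\omega\in S\}$. We measure the approximation error by

$$\alpha_\beta(S)=\sup_{t=1,2,4,\dots}t^{-\beta}\|f^*-P_{S/t}f^*\|_2.$$

The last assumption is needed only to turn the oracle inequality into rates.

**Assumption 4 (Smoothness Assumption).** For each $u\in I_0$, $\sum_{\operatorname{supp}\omega=u}w_u(\omega)^2|\tilde f^*(\omega)|^2\le R_u^2$. The weight $w_u$ is a coordinatewise nondecreasing function of $(|\omega_j|)_{j\in u}$. It has minimum 1, tends to infinity, and satisfies $w_u(2\omega)\le2^\beta w_u(\omega)$.

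So each component lies in the RKHS of its own unknown stationary kernel, which need not be Gaussian.

## 3 Convergence rate analysis

### 3.1 The convergence rate of $\ell_1$-MKL

Set $\Lambda=1$ if $r=1$, and $\Lambda=(\log n)^{2r}$ otherwise. Note that $r$ is the order of the truth, whatever the order $\bar r$ of the dictionary.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1–3 hold and $W\ge C_0B$. For every $\beta>0$ there are $c,C>0$, depending only on $W,r,\beta$, such that the following holds.

Let $S$ be a finite lower set whose frequencies have supports in $U$. Let $z\ge1$ and $\delta>0$ satisfy

$$\delta^2\ge\alpha_\beta(S)^2+\frac{\sigma^2(|S|+\Lambda dL)}n,\qquad z\delta^2L\log^3n\le c\kappa\sigma^2.\tag{3}$$

Then, with probability at least $1-1/z-5e^{-L}$, every minimizer of (2) satisfies

$$\|\hat f-f^*\|_\Pi^2+\|\hat f-f^*\|_n^2\le Cz\,\delta^2/\kappa.$$

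The proof is in Appendices A–C. The estimator does not depend on $S$, $\beta$, $r$, $d$ or $\kappa$. The second condition in (3) only asks that the error bound be small, up to logarithms of $n$ and $D$.

Define the risk of the best truncated series estimator for one component by

$$\mathcal R_u=\inf_{\theta>0}\Big\{R_u^2\theta^2+\frac{\sigma^2}n\,\#\{\omega:w_u(\omega)\le1/\theta\}\Big\}.$$

**Corollary 2.** Under Assumptions 1–4, and the second condition in (3), the conclusion of Theorem 1 holds with

$$\delta^2=\sum_{u\in I_0}\mathcal R_u+\Lambda\frac{\sigma^2dL}n.\tag{4}$$

Two cases are of particular interest.

1. *Anisotropic smoothness.* Take $w_u=\max_{j\in u}|\omega_j|^{\beta_{u,j}}$ and $s_u=\frac12\sum_{j\in u}1/\beta_{u,j}$. The count is at most $2^r\theta^{-2s_u}$, so
$$\mathcal R_u\le CR_u^{2s_u/(1+s_u)}(\sigma^2/n)^{1/(1+s_u)}.$$
Rough components with $s_u\ge1$ are included.
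2. *Mixed smoothness.* Take $w_u=\prod_{j\in u}|\omega_j|^\beta$. For fixed $R_u$ and $\sigma$,
$$\mathcal R_u=O\big(((\log n)^{|u|-1}/n)^{2\beta/(2\beta+1)}\big),$$
which is the tensor product rate of Lin (2000).

### 3.2 Minimax learning rate

Fix orders $r_m\le r$, weights $w_m$ and radii $R_m$ for $m=1,\dots,d$. Let $\mathcal F$ contain all sums of $d$ components of these types, placed on any $d$ distinct sets of variables.

**Theorem 3.** Let $\Pi$ be uniform and the noise be $N(0,\sigma^2)$. Suppose $K=\lfloor D/(rd)\rfloor\ge4$ and $R_m^2\ge\sigma^2(\log K)/n$ for all $m$. Then, for an absolute $c>0$,

$$\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathrm E\|\hat f-f^*\|_2^2\ge c\Big(\sum_{m=1}^d\mathcal R_m+\frac{\sigma^2d\log K}n\Big).$$

The argument is standard (compare Yang and Tokdar, 2015) and is given in Appendix D.

Take $L=\log(D(J+1))$. If $D\ge\max\{(rd)^{1+\varepsilon},\log n\}$, then $L\asymp\log K$. Hence (4) is the minimax order when $r=1$. For $r\ge2$ it is the minimax order whenever its first term dominates. For Sobolev classes of fixed radii, this holds for $\log D$ up to a positive power of $n$.

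### 3.3 Selection of interactions and the role of the scaling

Selection by MKL generally requires an irrepresentability condition (Bach, 2008). With independent inputs, the scaling in (2) takes its place, although the kernels overlap.

**Theorem 4.** In Theorem 1, suppose also that $\Pi=Q$ and

$$\sqrt L\,\Big(\sum_{\omega\notin S}|\tilde f^*(\omega)|+\frac{z\sqrt n\,\delta^2}{\kappa\sigma}\Big)\le c\sigma.$$

Then, with probability at least $1-1/z-6e^{-L}$, we have $\hat f_a=0$ whenever $\operatorname{supp}a\notin U$.

The extra condition holds for large $n$ if the components are fixed, all $s_u<1$, and $D$ is polynomial in $n$.

The customary scaling gives all Gram matrices the same trace, which means $\lambda_a\equiv\lambda$. It behaves differently.

**Theorem 5.** Let $\Pi$ be uniform, the noise be $N(0,1)$, $\bar r=3$ and $D=\lfloor n^{1/100}\rfloor$. Let

$$f^*(x)=\sum_{j<l}2\cos x^{(j)}\cos x^{(l)},\qquad d=\binom D2.$$

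There is $c>0$ such that, with probability tending to one, for all $\lambda>0$ every minimizer of (2) with $\lambda_a\equiv\lambda$ satisfies

$$\|\hat f-f^*\|_n^2\ge c\,d^{3/2}/n.$$

For this truth, Corollary 2 gives $O_P(dn^{-1+\varepsilon})$ for every $\varepsilon>0$. The gap arises because one kernel on three variables represents three pairwise interactions more cheaply than three kernels on pairs. The estimator then fits noise on a positive fraction of the $\binom D3$ triples. Theorems 4 and 5 are proved in Appendices E and F.

### 3.4 Comparison with existing bounds

Take the setting of Suzuki et al. (2011) with one periodic Sobolev kernel of spectrum $|\omega|^{-1/s}$ per variable, and uniform inputs. Their condition $f_m^*=T_m^{q/2}g_m^*$ is Assumption 4 with $s_u=\tilde s:=s/(1+q)$ and $R_u=\|g_m^*\|_{\mathcal H_m}$. Hölder's inequality gives

$$\sum_uR_u^{2\tilde s/(1+\tilde s)}\le d^{1/(1+\tilde s)}R_2^{2\tilde s/(1+\tilde s)}.$$

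So (4) implies (1) for every $q>-1$, without knowledge of the Sobolev kernel, $q$, $d$ or $R_2$. In their inhomogeneous example $R_m=1/m$, the factor $d^{1/(1+\tilde s)}$ improves to $d^{(1-\tilde s)/(1+\tilde s)}$. Their question about $\ell_1$ regularization thus has a positive answer when the dictionary offers a range of widths. We do not treat the version with one kernel per component.

| | Estimator | Condition between kernels or blocks | Smoothness |
|---|---|---|---|
| Koltchinskii and Yuan (2010) | $\ell_1$ with empirical norms | restricted eigenvalue | $q=0$ |
| Suzuki et al. (2011) | elastic net | incoherence | $0\le q\le1$, used in tuning |
| Yao and Zhang (2020) | group Lasso on disjoint basis blocks | compatibility | adaptive, additive models |
| Yang and Tokdar (2015) | Gaussian process posterior | not applicable | adaptive up to logarithms, isotropic interactions |
| This paper | $\ell_1$-MKL | none; Assumption 3 on variables | adaptive, anisotropic or mixed interactions |

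Adaptive rates in related models are known for other procedures. Besides those in the table, these include validation over single Gaussian kernels (Eberts and Steinwart, 2013) and exponential weighting (Dalalyan et al., 2014). What is new here is that convex kernel learning attains them for sparse anisotropic interactions, although its components are not identifiable.

Several ingredients have precedents. The regularizer is a latent group norm in the sense of Jacob et al. (2009). Weights that grow with the order of interaction appear in Bach (2009). Our key step, Lemma 8, is an approximate form of weak decomposability (van de Geer, 2014), after which the usual Lasso argument applies.

## 4 Conclusion and Discussion

Suitably scaled $\ell_1$-MKL learns variables, interactions and bandwidths together at the minimax rate. Two properties replace incoherence. Fourier truncation never increases the MKL norm, and it strictly decreases the cost of any kernel that is too narrow or uses a false interaction.

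The first property relies on periodicity, and we make no claim for Gaussian kernels on a domain with boundary. The constants grow quickly with $r$, and $C_0$ has not been optimized. We do not know whether another scaling removes $\Lambda$ for $r\ge2$.

## Appendix A. Geometry of the Regularizer

In Appendices A–C and E, the constant $C$ may depend on $W,r,\beta$. Put $c_a=\lambda_a^2N_a=\sigma^2W^{|a|_0^2}(N_a+L)/n$ and

$$\Omega_a(g)=\lambda_a\|g\|_a=\Big(c_a\sum_\omega e^{|\omega/a|^2}|\tilde g(\omega)|^2\Big)^{1/2},\qquad\Omega(g)=\inf_{g=b+\sum_ag_a}\sum_a\Omega_a(g_a).$$

Then $\Omega$ is a seminorm on $\mathcal H$ that vanishes on constants. Truncation to a symmetric set of frequencies increases no $\Omega_a$, so it does not increase $\Omega$.

In this appendix $t$ ranges over $1,2,4,\dots$. Let $T$ be the least power of two with $T\ge64r$. Enlarge $S$ by the lower set

$$S_0=\Big\{\omega:\operatorname{supp}\omega\in U,\ \prod_{j\in\operatorname{supp}\omega}|\omega_j|\le L'\Big\},\qquad L'=\begin{cases}L&(r=1),\\TL\log^rn&(r\ge2).\end{cases}$$

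Condition (3) implies $L^2\le n$. Hence $|S_0|\le CdL'(1+\log L')^{r-1}\le C\Lambda dL$. For $c$ small, the enlarged set satisfies

$$S\subset[-n,n]^D,\qquad\frac{\sigma^2(|S|+\Lambda dL)}n\le C\delta^2,\qquad\|f^*-P_{S/t}f^*\|_2\le\delta t^\beta.\tag{5}$$

**Lemma 6.**

(a) For every square-integrable $g$, $\ \Omega(P_Sg)\le C\delta|g|_0$.

(b) If $ta\in S$ and $g\in\mathcal H_a$, then $\Omega(g-P_Sg)\le2^re^{-3t^2/8}\Omega_a(g)$.

**Proof.** (a) We partition $S\setminus\{0\}$ into symmetric pieces, each inside a box $\{\omega:|\omega_j|\le a_j\text{ for all }j\}$ with $a\in\mathcal A$ and $|a|_0\le r$. On such a box $e^{|\omega/a|^2}\le e^r$. By Cauchy–Schwarz, it suffices that the $c_a$ used sum to at most $C\delta^2$.

If $r=1$, use the smallest possible box for each active variable. The sum of $N_a+L$ is at most $C|S|+dL$.

If $r\ge2$, use the cells

$$\{\omega:\operatorname{supp}\omega=\operatorname{supp}a,\ \ a_j/2<|\omega_j|\le a_j\text{ on }\operatorname{supp}a\}.$$

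At most $2^rd(J+1)^r\le C\Lambda d$ cells meet $S$. If the cell of $a$ meets $S$, then the cell of $\lceil a/2\rceil$ lies in $S$ and has at least $4^{-r}N_a$ points. The map $a\mapsto\lceil a/2\rceil$ is at most $2^r$-to-one. Hence $\sum N_a\le8^r|S|$, and (5) finishes the proof.

(b) By (5), $2a\in\mathcal A$, and $c_{2a}\le4^rc_a$. A frequency of $g$ outside $S$ has $|\omega_j|>ta_j$ for some $j$. Thus $e^{|\omega/(2a)|^2}\le e^{-3t^2/4}e^{|\omega/a|^2}$. Now bound $\Omega$ by $\Omega_{2a}$. ∎

Define $A_t=P_{S/t}\mathcal E$ and

$$\tau(t)=\begin{cases}Tt^2&(t\le\log n),\\2^J&(t>\log n),\end{cases}\qquad\gamma(t)=\begin{cases}1/(32t)&(r=1),\\1/2&(r\ge2).\end{cases}$$

Note that $\tau(t)\le Tt^2+4e^t$, whatever $n$ is.

**Lemma 7.** Let $W\ge144B$, $g\in\mathcal H_a$ and $u=\operatorname{supp}a$.

(a) If $u\in U$, then $\mathcal Eg=g$. Otherwise $\Omega(\mathcal Eg)\le\Omega_a(g)/4$. In particular $\Omega(A_tg)\le\Omega_a(g)$ for all $t$.

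(b) If $ta\notin S$, then $\Omega(A_{\tau(t)}g)\le(1-\gamma(t))\,\Omega_a(g)$.

**Proof.** Put $k=|u|$.

(a) The Hoeffding terms of $g$ vanish on sets not contained in $u$, and those on subsets of $u$ add up to $g$ when $u\subset v$. This gives the first claim.

If $u\notin U$, then $\mathcal Eg$ is a signed sum of at most $3^k$ terms $\mathcal E_wg$ with $w\subsetneq u$. The terms with $w=\emptyset$ are constant. For the others, split $a=a'+a''$ with $\operatorname{supp}a'=w$ and $\operatorname{supp}a''=u\setminus w$. Since $\mathcal H_a=\mathcal H_{a'}\otimes\mathcal H_{a''}$,

$$\|\mathcal E_wg\|_{a'}^2\le\|g\|_a^2\iint k_{a''}\,dQ\,dQ\le\frac{B^k}{N_{a''}}\|g\|_a^2.$$

Also $\lambda_{a'}^2/N_{a''}\le W^{-k}\lambda_a^2$, because $k^2-|w|^2\ge k$. Therefore

$$\Omega(\mathcal Eg)\le(9B/W)^{k/2}\,\Omega_a(g)\le\Omega_a(g)/4.$$

(b) If $u\notin U$, use (a). If $t>\log n$, then $S/\tau(t)=\{0\}$ and the left side is zero. So assume $u\in U$ and $t\le\log n$.

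Every $\omega\in S/\tau(t)$ has $Tt^2\omega\in S$, whereas $ta\notin S$. Since $S$ is a lower set,

$$|\omega_j|<a_j/(Tt)\quad\text{for some }j\in u.\tag{6}$$

*Case $r\ge2$.* From $ta\notin S_0$ we get $N_a>TL$. Assign each frequency to the first $j$ satisfying (6). This writes $A_{\tau(t)}g=\sum_{j\in u}g_j$ with $\sum_j\Omega_a(g_j)^2\le\Omega_a(g)^2$.

If $a_j\le T$, then $g_j$ does not depend on $x^{(j)}$. Replacing $a_j$ by $0$ gives $\Omega(g_j)^2\le W^{-k}\Omega_a(g_j)^2$.

Otherwise replace $a_j$ by $a_j/T$. This multiplies $c_a$ by at most $3/T$. By (6), it multiplies each exponential weight by at most $e$. Altogether,

$$\Omega(A_{\tau(t)}g)\le\sqrt{k\max(W^{-k},3e/T)}\ \Omega_a(g)\le\Omega_a(g)/2.$$

*Case $r=1$.* Here $u=\{j\}$, and $ta\notin S_0$ gives $N_a>L/t$. If $a_j\le T$, only the constant survives (6). Otherwise replace $a_j$ by $a_j/4$. This multiplies $c_a$ by at most

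$$1-\frac{N_a}{2(N_a+L)}\le1-\frac1{4t},$$

and each exponential weight by at most $\exp(16/(Tt)^2)\le e^{1/(8t)}$. The norm is therefore multiplied by at most $e^{-1/(16t)}\le1-1/(32t)$. ∎

Let $f_S$ be $P_Sf^*$ plus the constant that makes $f^*-f_S$ centered under $\Pi$.

**Lemma 8.** For any $f=b+\sum_af_a$, put $h=f-f_S$ and $\Delta=\sum_a\Omega_a(f_a)-\Omega(f_S)$. Then

$$\Delta\ge\frac{\Omega(h)}{513}-C\delta\big(|\mathcal Eh|_0+\delta\big).$$

**Proof.** Let $\nu(t)=\sum_{a:\,ta\notin S}\Omega_a(f_a)$.

*Step 1. (Bound on $\nu$.)* With $A=A_{\tau(t)}$, write

$$f_S=Af-Ah+(f_S-Af_S).$$

The last term equals $P_S(f^*-P_{S/\tau(t)}f^*)$. Apply Lemma 7 to the first term, and Lemma 6(a) with (5) to the other two. This gives

$$\gamma(t)\nu(t)\le\Delta+C\delta|\mathcal Eh|_0+C\delta^2\tau(t)^\beta.\tag{7}$$

*Step 2. (Bound on $\Omega(h)$.)* Choose $t_0$, depending only on $r$, such that

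$$\sum_{t>t_0}2^re^{-3t^2/32}/\gamma(t)\le1.$$

For $r=1$ we can take $t_0=8$. Since $A_1$ fixes $f_S$ and constants,

$$h=A_1h+\sum_a(f_a-A_1f_a).$$

If $t_0a\notin S$, the summand has seminorm at most $2\Omega_a(f_a)$. Otherwise $\operatorname{supp}a\in U$, so $A_1f_a=P_Sf_a$. In that case take the first $t>t_0$ with $ta\notin S$, and apply Lemma 6(b) with $t/2$. We obtain

$$\Omega(h)\le C\delta|\mathcal Eh|_0+2\nu(t_0)+\sum_{t>t_0}2^re^{-3t^2/32}\nu(t).$$

*Step 3. (Combining the bounds.)* Substitute (7). The coefficient of $\Delta$ lies between $2/\gamma(t_0)$ and $2/\gamma(t_0)+1$, hence in $[4,513]$. The series $\sum_te^{-3t^2/32}\tau(t)^\beta/\gamma(t)$ is bounded uniformly in $n$. Dividing by the coefficient of $\Delta$ proves the lemma. ∎

The constant 513 is independent of $r$ and $\beta$. This is why one value of $W$ serves every order and every smoothness.

## Appendix B. Concentration Inequalities

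We use three known results.

**(P1)** (Hsu et al., 2012.) If $\mathrm Ee^{\alpha^\top\epsilon}\le e^{\sigma^2|\alpha|^2/2}$ for all $\alpha$, and $\Sigma\succeq0$, then with probability at least $1-e^{-t}$,

$$\epsilon^\top\Sigma\epsilon\le\sigma^2(2\operatorname{tr}\Sigma+3t\|\Sigma\|).$$

**(P2)** (Bounded differences.) Take $n$ independent Hilbert space valued variables of norm at most 1. With probability at least $1-e^{-t}$, their average is within $(1+\sqrt{2t})/\sqrt n$ of its mean.

**(P3)** (Srebro et al., 2010, Theorem 1, for the squared loss.) Let a class of functions bounded by 1 have Rademacher complexity at most $\mathfrak R$ on every sample of size $n$. With probability at least $1-e^{-t}$, all its members satisfy

$$\|g\|_\Pi^2\le2\|g\|_n^2+C'(\mathfrak R^2\log^3n+t/n),$$

where $C'$ denotes an absolute constant.

Let $K_a=(k_a(x_i,x_l)/n)_{i,l}$ and $\bar\epsilon=\frac1n\sum_i\epsilon_i$. For $\xi\in\mathbb R^n$, put

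$$\psi_a(\xi)=\sup_{\|g\|_a\le1}\langle\xi,g\rangle_n=\langle\xi,K_a\xi\rangle_n^{1/2}.$$

**Lemma 9.** Under the conditions of Theorem 1, with probability at least $1-5e^{-L}$, all $g\in\mathcal H$ satisfy

$$|\langle\epsilon-\bar\epsilon,g\rangle_n|\le\frac{\Omega(g)}{1026},\qquad\|g\|_\Pi\le2\|g\|_n+\frac{C\sqrt{L\log^3n}}\sigma\,\Omega(g).\tag{8}$$

**Proof.** There are at most $e^{kL}$ kernels of order $k=|a|_0$. Given $x_i$, the variables $k_a(x_i,x_l)$, $l\ne i$, are independent, lie in $[0,1]$, and have mean at most $B^k/N_a$. Apply Bernstein's inequality to each row sum, with exponent $2kL+\log n$. Outside an event of probability $2e^{-L}$,

$$\|K_a\|\le\frac{2B^k}{N_a}+\frac{C'k(L+\log n)}n\qquad\text{for all }a.\tag{9}$$

We have $\operatorname{tr}K_a=1$, and centering increases neither the trace nor the norm. Apply (P1) given the inputs, with $t=2kL$. Outside a further event of probability $2e^{-L}$,

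$$\psi_a(\epsilon-\bar\epsilon)^2\le\frac{\sigma^2}n\big(2+6kL\|K_a\|\big)\qquad\text{for all }a.\tag{10}$$

As $L^2\le n$, the right side is at most $C'k^2B^kW^{-k^2}\lambda_a^2$. This proves the first inequality when $C_0$ is large.

Next define

$$\|g\|_*=\inf_{g=b+\sum_ag_a}\Big(|b|+\sum_a\sqrt{|a|_0}\,\|g_a\|_a\Big)\ \ge\ \|g\|_\infty.$$

For any probability measure $m$ we have $|b|\le|\int g\,dm|+\sum_a\|g_a\|_a$. Hence

$$\|g\|_*\le\Big|\int g\,dm\Big|+\frac{2\sqrt n}\sigma\,\Omega(g).\tag{11}$$

For fixed inputs and random signs, apply (P2) in each $\mathcal H_a$ with $t=2|a|_0L+t'$. Take a union bound and integrate over $t'$. This shows that the unit ball of $\|\cdot\|_*$ has Rademacher complexity at most $C'\sqrt{L/n}$.

By (P3) with $t=L$ and homogeneity,

$$\|g\|_\Pi^2\le2\|g\|_n^2+C\,\frac{L\log^3n}n\,\|g\|_*^2.$$

Insert (11) with the empirical measure, and use $L\log^3n\le cn$, which follows from (3). ∎

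## Appendix C. Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Assumption 3 and (5) give $\|f^*-f_S\|_\Pi^2\le\delta^2/\kappa$. Also $\mathrm E\bar\epsilon^2\le\sigma^2/n\le\delta^2$. By Markov's inequality, with probability at least $1-1/z$,

$$\bar\epsilon^2+\|f^*-f_S\|_n^2\le2z\delta^2/\kappa.\tag{12}$$

Work on this event and that of Lemma 9. Put $h=\hat f-f_S$. Comparing $\hat f$ in (2) with decompositions of $f_S$ gives

$$\|h\|_n^2+2\Delta\le2\langle\epsilon+f^*-f_S,h\rangle_n\le\frac{\Omega(h)}{513}+\frac12\|h\|_n^2+\frac{8z\delta^2}\kappa.$$

Lemma 8 and Assumption 3 then yield

$$\frac12\|h\|_n^2+\frac{\Omega(h)}{513}\le\frac{C\delta}{\sqrt\kappa}\|h\|_\Pi+\frac{Cz\delta^2}\kappa.$$

Insert the second inequality of (8). By (3), the resulting coefficient of $\Omega(h)$ on the right is at most $C\sqrt c$, so that term can be absorbed. Consequently

$$\|h\|_n^2+\Omega(h)\le Cz\delta^2/\kappa.\tag{13}$$

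Another use of (8) and (3) gives $\|h\|_\Pi^2\le Cz\delta^2/\kappa$. The triangle inequality completes the proof. ∎

**Proof of Corollary 2.** Choose $\theta_u$ attaining $\mathcal R_u$ within a factor 2, and let $S_u=\{\omega:w_u(\omega)\le1/\theta_u\}$. Let $S$ be the smallest lower set containing $0$ and all the $S_u$.

By monotonicity of $w_u$, each nonzero point of $S$ is obtained by setting some coordinates of a point of some $S_u$ to zero. Thus $|S|\le1+2^r\sum_u|S_u|$.

If $\operatorname{supp}\omega=u$ and $t\omega\notin S$, then $1/\theta_u<w_u(t\omega)\le t^\beta w_u(\omega)$. Hence $\alpha_\beta(S)^2\le\sum_uR_u^2\theta_u^2$. Apply Theorem 1 with a constant multiple of (4). ∎

## Appendix D. Proof of Theorem 3

It suffices to prove the two terms separately.

*First term.* Fix distinct sets of variables. Order the real trigonometric basis of component $m$ by its weights $1=w_{(1)}\le w_{(2)}\le\cdots$. Let $n_m\ge1$ be the largest integer with $n_mw_{(n_m)}^2\sigma^2/n\le R_m^2$. Letting $\theta\downarrow1/w_{(n_m+1)}$ shows that

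$$\mathcal R_m\le(2n_m+1)\sigma^2/n.$$

The class contains the hypercube with coefficients $\pm\sigma/\sqrt n$ on these $\sum_mn_m$ orthonormal functions. Adjacent vertices have Kullback–Leibler divergence 2. Assouad's lemma (Tsybakov, 2009) gives risk at least $c\sigma^2\sum_mn_m/n$.

*Second term.* Give each $m$ its own $K$ candidate sets of variables, all disjoint. Put $\phi_u=\prod_{j\in u}\sqrt2\cos x^{(j)}$. Independently over $m$, let the $m$th component be $\alpha\phi_u$, where $u$ is a uniformly chosen candidate and $\alpha^2=\sigma^2(\log K)/(4n)$.

Given the other components, the information in the sample about $u$ is at most $(\log K)/8$. By Fano's inequality, any rule misidentifies $u$ with probability at least $3/8$. If the nearest-candidate rule errs, the squared error in the span of these candidates is at least $\alpha^2/2$. The $d$ spans are orthogonal, so these errors add. ∎

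## Appendix E. Proof of Theorem 4

The residual $\xi=y-\hat f$ has empirical mean zero. It satisfies the optimality conditions

$$\psi_a(\xi)\le\lambda_a,\qquad\langle\xi,\hat f_a\rangle_n=\Omega_a(\hat f_a)\qquad(a\in\mathcal A).\tag{14}$$

In particular, $\langle\xi,g\rangle_n\le\Omega(g)$ for all $g\in\mathcal H$.

Let $g$ and $\nu$ be the sums of $\hat f_a$ and of $\Omega_a(\hat f_a)$ over $\operatorname{supp}a\notin U$. Put $g^\perp=g-\mathcal Eg$. Lemma 7(a) gives

$$g^\perp=\hat f-\mathcal E\hat f,\qquad\Omega(\mathcal Eg)\le\nu/4,\qquad\Omega(g^\perp)\le5\nu/4.$$

With $h=\hat f-f_S$, decompose

$$\xi=(\epsilon-\bar\epsilon)+F-g^\perp,\qquad F=\bar\epsilon+f^*-f_S-\mathcal Eh\in\mathcal G.$$

By (14) and (8),

$$\nu=\langle\xi,\mathcal Eg\rangle_n+\langle\xi,g^\perp\rangle_n\le\nu/2+\langle F,g^\perp\rangle_n.$$

Since $\Pi=Q$, the function $g^\perp$ is orthogonal to $\mathcal G$ in $L_2(\Pi)$. Apply (P2) to the variables $k_a(\cdot,x_i)\otimes k_{a'}(\cdot,x_i)$ and $(f^*-f_S)(x_i)k_a(\cdot,x_i)$, including the constant kernel. Use $t=C'(1+|a|_0+|a'|_0)L$ and a union bound. Outside an event of probability $e^{-L}$,

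$$\langle F,g^\perp\rangle_n\le C\sqrt{L/n}\,\big(\|f^*-f_S\|_\infty+|\bar\epsilon|+\|\mathcal Eh\|_*\big)\,\|g^\perp\|_*.$$

We bound the factors in turn.

- By (11) with $m=\Pi$, $\ \|g^\perp\|_*\le3\sqrt n\,\nu/\sigma$.
- By the definition of $f_S$, $\ \|f^*-f_S\|_\infty\le2\sum_{\omega\notin S}|\tilde f^*(\omega)|$. Enlarging $S$ only decreased this sum.
- We have $\Omega(\mathcal Eh)\le\Omega(h)$, $\ |\int\mathcal Eh\,d\Pi|\le\|h\|_\Pi$ and $\delta\ge\sigma/\sqrt n$. So (11)–(13) give $|\bar\epsilon|+\|\mathcal Eh\|_*\le Cz\sqrt n\,\delta^2/(\kappa\sigma)$.

Hence $\nu\le\nu/2+Cc\nu$, which forces $\nu=0$ for $c$ small. ∎

## Appendix F. Proof of Theorem 5

Here constants are absolute, $n$ is large, and $L=\log(D(J+1))$. Put $h=\hat f-f^*$, $\xi=\epsilon-h$ and $\xi_u=\langle\xi,\phi_u\rangle_n$, with $\phi_u$ as in Appendix D. Then $f^*=\sum_{|u|=2}\phi_u$.

The $\phi_u$ are orthonormal eigenfunctions of $k_a$, with eigenvalues $\mu_a(1_u)$. So (14) gives

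$$\sum_u\mu_a(1_u)\xi_u^2\le\lambda^2\qquad(a\in\mathcal A).\tag{15}$$

Let $V$ be spanned by the real trigonometric basis functions with $|\omega|_0\le3$ and all $|\omega_j|\le D^5$. Then $\dim V\le27D^{18}$. The empirical Gram matrix $\hat\Sigma$ of this basis satisfies

$$\mathrm E\|\hat\Sigma-I\|_F^2\le C(\dim V)^2/n\to0.$$

Thus the following hold with probability tending to one, and none of them involves $\lambda$:

- the bounds (9) and (10);
- $\|\hat\Sigma-I\|_F=o(1)$ and $\|\epsilon\|_n\le2$;
- $\langle\epsilon,g\rangle_n\le CD^9n^{-1/2}\|g\|_n$ for all $g\in V$.

We may assume $\|h\|_n^2\le D^3/n$, since otherwise we are done. We first prove that, for a constant $C_1$,

$$|\xi_u|\le C_1/\sqrt n\quad\text{for all but a vanishing fraction of the triples }u.\tag{16}$$

If $\lambda\le3/\sqrt n$, this follows from (15) with $a=1_u$. So assume $\lambda>3/\sqrt n$.

*Step 1. (Narrow kernels are inactive.)* By (14), $\hat f_a\ne0$ requires $\psi_a(\xi)=\lambda$. Since $\xi$ is centered,

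$$\psi_a(\xi)\le\psi_a(\epsilon-\bar\epsilon)+\|K_a\|^{1/2}\|h\|_n.$$

By (9) and (10), this is below $3/\sqrt n$ if $N_a\ge D^4$, and at most $2D^{3/2}/\sqrt n$ for every $a$. So active kernels have all $a_j\le D^4$. Some kernel is active, since $\|h\|_n=o(1)$. Hence $\lambda^2\le4D^3/n$.

Comparison with the zero function gives $\sum_a\|\hat f_a\|_a\le\|y\|_n^2/(2\lambda)\le n$. By Cauchy–Schwarz, the part of $\hat f$ outside $V$ has sup-norm at most $Cne^{-D^2/4}\le n^{-2}$. Therefore

$$\|h\|_2\le2D^{3/2}/\sqrt n,\qquad\langle\xi,h\rangle_n\le\langle\epsilon,h\rangle_n\le CD^{11}/n.$$

*Step 2. (The cheapest kernel uses three variables.)* Let $G(a)=\sum_{|u|=2}\mu_a(1_u)$. If $|a|_0\le2$, then

$$G(a)\le\sup_{t>0}\frac{e^{-2/t^2}}{\pi t^2}=\frac1{2\pi e}<0.06.$$

For $a=(1,1,1,0,\dots,0)$ we have $G(a)\ge3e^{-2}/1.78^3>0.07$. Moreover $G(a)\le3/N_a$. So the maximum $G_*$ is attained at some $a^*$ with three nonzero entries, all bounded by a constant.

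Averaging (15) over coordinate permutations of $a^*$ gives

$$\frac{G_*}d\sum_{|u|=2}\xi_u^2+c\binom D3^{-1}\sum_{|u|=3}\xi_u^2\le\lambda^2.\tag{17}$$

*Step 3. (The pairs exhaust the constraint.)* Cauchy–Schwarz gives $\langle f^*,g\rangle_2\le\sqrt{G_*}\,\|g\|_a$ on every $\mathcal H_a$. By (14) and Step 1,

$$\sum_{|u|=2}\xi_u=\lambda\sum_a\|\hat f_a\|_a-\langle\xi,h\rangle_n\ge\frac{\lambda\langle f^*,\hat f\rangle_2}{\sqrt{G_*}}-\frac{CD^{11}}n\ge\frac{\lambda d}{\sqrt{G_*}}(1-\zeta),$$

where $\zeta=CD^{11}/\sqrt n$. The first term of (17) is therefore at least $\lambda^2(1-2\zeta)$. So the average of $\xi_u^2$ over triples is at most

$$C\zeta\lambda^2\le CD^{14}n^{-3/2}=o(1/n).$$

This proves (16).

*Step 4. (Noise is fitted.)* Given the inputs, the vector $(\sqrt n\langle\epsilon,\phi_u\rangle_n)_{|u|=3}$ is Gaussian. Its covariance tends to the identity in Frobenius norm, so its total variation distance from a standard Gaussian vector tends to zero. With probability tending to one, a fixed positive fraction of its entries thus exceed $C_1+1$.

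By (16), $|\langle h,\phi_u\rangle_n|\ge n^{-1/2}$ for at least $cD^3$ triples. Since $\|\hat\Sigma\|\le2$,

$$2\|h\|_n^2\ge\sum_{|u|=3}\langle h,\phi_u\rangle_n^2\ge cD^3/n.\qquad∎$$
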